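# IDENTIFICATION OF LONG-TERM DOSE-RESPONSE VIA WINDOW MEANS: A SHORT PROOF WITH FEWER ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trial that records only surrogates can be combined with an observational study to recover a long-term dose-response. Anonymous (2027) does this for time-varying doses through a nested g-formula over sliding surrogate windows, and proves the formula by reconstructing the law of the entire surrogate path. We give a proof of two short paragraphs that avoids this reconstruction. Each layer of the formula is a conditional expectation under one fixed measure, so each layer preserves the mean. The proof needs no auxiliary lemma and no Markov assumption on the trial, and therefore gives a strictly stronger theorem. We also prove the accompanying alignment theorem without compactness and with a rate, and give a condensed proof of the generalization bound.

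## 1 INTRODUCTION

Long-term outcomes are usually missing from trials, and the observational studies that record them are confounded. Anonymous (2027), called *the source* below, links the two kinds of data when doses, covariates and surrogates all evolve. We take its identification result, Theorem 2, as its main theorem, since that result supplies the formula its method estimates. The formula integrates an observational outcome regression against one reweighted surrogate kernel per period.

The source shows that the product of these kernels is the trial law of the surrogate path. This takes two transport lemmas, part of the proof of a second identification theorem, and a Markov assumption on the surrogates. Yet the regression being integrated reads only the last window. Does the proof need the path law at all?

It does not. The product of kernels can give the wrong path law and still give the right answer. Our contributions are as follows:

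- We prove the identification theorem directly from its assumptions, and drop both of its Markov conditions on the trial (Theorem 1).
- We replace the compactness and subsequence argument for the source's Theorem 3 by one inequality, which also gives a rate with the optimal exponent (Theorem 2).
- We derive the source's Theorem 6 from one pathwise bound (Theorem 3). Here the ingredients are the source's, and only their arrangement is shorter.

## 2 RELATED WORK

The g-formula is due to Robins (1986), and Gill & Robins (2001) treat continuous treatments. For a single binary treatment, Hu et al. (2022, Proposition 1) identify the long-term effect under mean exchangeability. The last line of our proof is that one-period argument. Yang et al. (2024) use transport weights for a static continuous dose, and Huang et al. (2026) iterate surrogate kernels under longitudinal surrogacy. For the time-varying theorem we know of no proof other than the source's.

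Two classical observations underlie our proof. First, composing one-step conditional laws reproduces the marginals of a process even when it is not Markov. This appears in control (Derman & Strauch, 1966) and in event-history analysis (Aalen et al., 2001; Datta & Satten, 2001; Overgaard, 2019, Eqs. 6–7). Second, independence from future inputs, imposed one period at a time, extends to the whole past of a process, as in Chamberlain's (1982) comparison of Granger and Sims causality. Our contribution is to combine the two on sliding windows. Both are derived where they are used.

Bounding total variation by a power of a Wasserstein distance under smoothness is also a known principle (Chae & Walker, 2020), and Theorem 2 uses an elementary form of it. Theorem 3 follows the source in combining an integral probability metric (Shalit et al., 2017) with the usual Rademacher argument (Bartlett & Mendelson, 2002).

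## 3 PRELIMINARY

Fix a horizon $t$ and a window width $\delta\ge0$. Period $k$ has a dose $A_k$, covariates $L_k$ and a surrogate $S_k$, all Euclidean. Bars denote histories, and $S_k(\bar a_k)$, $Y_t(\bar a_t)$ are potential outcomes. Write $P_1,\mathbb E_1$ for the trial and $P_0,\mathbb E_0$ for the observational study. Outcomes are integrable. Set

$$\bar H_k=(\bar A_{k-1},\bar L_k),\qquad D_k=(\bar A_k,\bar L_k),$$

$$V_k^-=\big(S_j:\max(1,k-\delta)\le j<k\big),\qquad V_k=(V_k^-,S_k),\qquad \chi_k=(V_k,D_k).$$

Thus $V_k^-$ is a subvector of $V_{k-1}$, and $V_0$ and $V_1^-$ are empty. A value $d=(\bar a_t,\bar l_t)$ of $D_t$ determines values $d_k$ and $\bar h_k$ for $k\le t$. The target is

$$\mu(d)=\mathbb E_1\big[Y_t(\bar a_t)\mid \bar H_t=\bar h_t\big].\tag{1}$$

### 3.1 IDENTIFICATION ASSUMPTIONS

We keep the source's numbering. Each condition is imposed for all $k\le t$ and all dose paths.

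**Assumption 1 (Consistency).** *On $\{\bar A_k=\bar a_k\}$, the observed $S_k,Y_k$ equal $S_k(\bar a_k),Y_k(\bar a_k)$.*

**Assumption 2 (Positivity).** *Every dose is possible after every history, and the trial law of $\chi_k$ is absolutely continuous with respect to its observational law.*

**Assumption 3 (Sequential exchangeability).** *Under $P_1$, $(Y_k(\bar a_k),S_k(\bar a_k))\perp A_k\mid\bar H_k$.*

**Assumption 4 (Mean exchangeability).** $\mathbb E_1[Y_t(\bar a_t)\mid\bar S_t(\bar a_t),D_t=d]=\mathbb E_0[Y_t(\bar a_t)\mid\bar S_t(\bar a_t),D_t=d]$.

**Assumption 5 (Markov assumption).**

- *(a) Under $P_0$, $Y_t\perp\bar S_{t-\delta-1}\mid V_t,D_t$.*
- *(b) The same holds under $P_1$.*
- *(c) Under $P_1$, $S_k\perp\bar S_{k-\delta-1}\mid V_k^-,D_k$.*

**Assumption 6 (No surrogate feedback).** *Under $P_1$, $S_k(\bar a_k)\perp(A_{k:t},L_{k+1:t})\mid\bar S_{k-1}(\bar a_{k-1}),\bar H_k$.*

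A2 omits the source's uniform overlap constants, which we do not need. We will not use A5(b) or A5(c).

On three points we read the source's statement as its own proof does. Appendix B shows why each reading is needed.

1. The target refers to the trial population, as in the first line of that proof.
2. A5 conditions on the whole window and removes the earlier surrogates jointly, as in the source's Eqs. 9, 19 and 22.
3. One regular version of each conditional law is fixed, and the assumptions hold for these versions for all dose paths at once. In particular, A1 may be applied after conditioning on the doses, and A4 and A5(a) concern the same observational regression.

### 3.2 OPTIMAL TRANSPORT WEIGHTS

Let $P_{0,k}$ and $P_{1,k}$ be the laws of $\chi_k$ in the two studies. The aligning weight $w_k$ is their density ratio, which exists by A2. The reweighted observational law is

$$P_k^w:=w_kP_{0,k}=P_{1,k}.\tag{2}$$

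Let $q_k(\cdot\mid v_k^-,d_k)$ be the conditional law of $S_k$ given $(V_k^-,D_k)$ under $P_k^w$. Let $m(\chi_t)=\mathbb E_0[Y_t\mid\chi_t]$ be the unweighted outcome regression.

## 4 METHODOLOGY

The three subsections treat identification, learned weights and prediction error. Complete proofs are in Appendix A and are independent of one another.

### 4.1 IDENTIFICATION OF LONG-TERM DOSE RESPONSE

**Theorem 1 (Identification; strengthens the source's Theorem 2).** *Under A1–A4, A5(a) and A6, for $P_1$-almost every $d$,*

$$\mu(d)=\int q_1(\mathrm ds_1\mid d_1)\int q_2(\mathrm ds_2\mid v_2^-,d_2)\cdots\int q_t(\mathrm ds_t\mid v_t^-,d_t)\;m(v_t,d).$$

The right side is the source's nested g-formula. Conditional means are defined only almost everywhere. The identity holds at every $d$ of positive trial probability, and throughout the support if both sides are continuous.

For fixed $d$, name the partial integrals from the inside out:

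$$Q_t(v_t)=m(v_t,d),\qquad Q_{k-1}(v_{k-1})=\int Q_k(v_k^-,s)\,q_k(\mathrm ds\mid v_k^-,d_k).\tag{3}$$

The nested formula is the number $Q_0$. The proof observes that all the variables $Q_k(V_k)$ have the same mean in the trial given $D_t=d$. They need not form a martingale, so no Markov property is required.

| | Source's proof | Appendix A.1 |
|---|---|---|
| Object identified | Law of the whole surrogate path | One mean |
| Auxiliary results | Lemmas 1–2; Steps 4–5 for its Theorem 1 | None |
| Markov conditions | A5(a), (b), (c) | A5(a) |

The two arguments differ in substance. In Example 1 of Appendix B, the source's central factorization (its Eq. 26) is false, while Theorem 1 still applies.

### 4.2 ESTIMATION OF OPTIMAL TRANSPORT WEIGHTS

Learned weights satisfy Eq. 2 only approximately. Write the alignment block as $(s,b)$, where $s$ is the current surrogate and $b$ collects the dose and the raw or encoded history. Let $P_{0,t},P_{1,t}$ be its laws, and let $\mathrm{OT}$ denote the 1-Wasserstein distance.

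For a weight $\hat w_n$, let $\Delta_n=\mathrm{TV}(\hat w_nP_{0,t},P_{1,t})$. Let $\nabla_n$ be the total variation distance between the two conditional laws of $s$ given $b$, averaged over the $b$-marginal of either measure.

**Theorem 2 (Alignment transfer; strengthens the source's Theorem 3).** *Let $\hat w_n\ge0$ be bounded $K$-Lipschitz functions with $P_{0,t}$-mean one. If $\varepsilon_n:=\mathrm{OT}(\hat w_nP_{0,t},P_{1,t})\to0$, then for every $n$,*

$$\Delta_n\le\sqrt{K\varepsilon_n/2},\qquad\nabla_n\le2\Delta_n.$$

*If the surrogate support has finite diameter $D_S$, the averaged conditional transport cost is at most $2D_S\Delta_n$.*

The source's condition (R1) gives such weights with $K=K_{u,t}/\underline\omega_t$, its Lipschitz constant divided by its lower bound. Its compactness and full-support clauses are not used. Any admissible weight can be placed first in the sequence, so the bounds hold for all of them once one approximating sequence exists. This covers random weights whose costs tend to zero almost surely or in probability.

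The exponent $1/2$ is optimal. If both laws are uniform on $[0,1]$ and $\hat w_n(x)=1+n^{-1}\cos(2\pi nx)$, then $K=2\pi$ and $\Delta_n=1/(\pi n)=\sqrt{\varepsilon_n}$.

### 4.3 ROLLOUT ERROR AND GENERALIZATION

We use the setting of the source's Appendix B.4. The horizon is $T$, and $\mathcal T_0\subseteq\{1,\dots,T\}$ contains $N$ evaluation periods. Windows are now completed by known initial values $S_j$, $j\le0$.

A parameter $\theta$ in a fixed class specifies an encoding $Z_t=\phi(\bar H_t)$ and two heads, abbreviated as $g_t=g(\cdot,Z_t,A_t)$ and $h_T=h(\cdot,Z_T,A_T)$. The rollout starts from $\hat S_j=S_j$ for $j\le0$ and sets $\hat S_t=g_t(\hat V_t^-)$ and $\hat Y_T=h_T(\hat V_T)$.

**Condition (R).** For every parameter and trajectory:

- $\|g_t(V_t^-)-S_t\|\le C_\epsilon$ and $|h_T(V_T)-Y_T|\le C_{\epsilon,Y}$.
- The head $h_T$ is $L_h$-Lipschitz. If $\delta\ge1$, the Jacobian of $g_t$ has norm at most $\gamma/\sqrt\delta$ on the segment from $V_t^-$ to $\hat V_t^-$, where $0<\gamma<1$.
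- The losses $\mathcal L_S,\mathcal L_Y$ are nonnegative, vanish at correct predictions, and are $L_\ell^S$- and $L_\ell^Y$-Lipschitz in the prediction.
- The weights are fixed before sampling, have mean one, and satisfy $0\le w_t\le\bar u$.

Put $X_t=(V_t,Z_t)$ and $\ell^s(X_t,A_t)=\mathcal L_S(S_t,g_t(V_t^-))$. With $\lambda_S\ge0$ and sums over $\mathcal T_0$, the rollout loss and the weighted teacher-forced loss are

$$\ell=\frac1N\Big[\lambda_S\sum_t\mathcal L_S(S_t,\hat S_t)+\mathcal L_Y(Y_T,\hat Y_T)\Big],$$

$$\ell^{\mathbf w}=\frac1N\Big[\lambda_S\sum_tw_t\,\ell^s(X_t,A_t)+\mathcal L_Y(Y_T,h_T(V_T))\Big].$$

Let $\mathcal E_{cf}$ be the counterfactual mean of $\ell$. Let $\hat{\mathcal E}_n$ be the average of $\ell^{\mathbf w}$ over $n$ independent observational trajectories, and let $\mathfrak R_n=\mathbb E\sup_\theta n^{-1}\sum_i\sigma_i\ell_i^{\mathbf w}$ for independent fair signs $\sigma_i$. Suprema are assumed measurable.

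Average the counterfactual laws of $(X_t,A_t)$ over $\mathcal T_0$ to obtain $P_{cf}^\phi$. Average the $w_t$-weighted observational laws to obtain $P_f^{\mathbf w,\phi}$. The source's statement writes the former as a product of marginals, a form the proof does not need. Finally, $\mathrm{IPM}_{\mathcal M}(P,P')=\sup_{f\in\mathcal M}|\int f\,\mathrm d(P-P')|$.

**Theorem 3 (Generalization bound; the source's Theorem 6).** *Assume (R), and that $\lambda_S\ell^s/\Lambda_{\rm bal}\in\mathcal M$ for some $\Lambda_{\rm bal}>0$ and all $\theta$. Set $E_j=C_\epsilon(1-\gamma^j)/(1-\gamma)$ for $j\ge0$, $E_j=0$ for $j<0$, and*

$$B=\frac{\lambda_S\gamma L_\ell^S}{N}\sum_tE_{t-1}+\frac{L_\ell^Y}{N}\Bigg(L_h\sqrt{\sum_{j=T-\delta}^TE_j^2}+C_{\epsilon,Y}\Bigg),\qquad M=\lambda_S\bar uL_\ell^SC_\epsilon+\frac{L_\ell^YC_{\epsilon,Y}}N.$$

*For $\eta\in(0,1)$, with probability at least $1-\eta$, every $\theta$ satisfies*

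$$\mathcal E_{cf}-\hat{\mathcal E}_n\le\Lambda_{\rm bal}\,\mathrm{IPM}_{\mathcal M}\big(P_{cf}^\phi,P_f^{\mathbf w,\phi}\big)+B+2\mathfrak R_n+M\sqrt{\frac{\log(1/\eta)}{2n}}.$$

The constants $B$ and $M$ are the source's. Only one tail is needed, so $\log(1/\eta)$ replaces its $\log(2/\eta)$.

## 5 CONCLUSION

The windowed g-formula holds because conditional expectation preserves means. The window must be long enough for the observational outcome regression, but the surrogates may have arbitrarily long memory. The alignment theorem also has a direct proof, in which the difference of two weights serves as its own test function.

## A PROOFS OF THEORETICAL RESULTS

### A.1 THE IDENTIFICATION LAYER

*Proof of Theorem 1.* Write $P^d,\mathbb E^d$ for the trial law given $D_t=d$. With the doses fixed, A1 identifies potential and observed variables. By A6, the $P^d$-law of $S_j$ given $\bar S_{j-1}$ depends on $d$ only through $d_j$. Taking $j=1,\dots,k$ shows that the $P^d$-law of $\bar S_k$, and hence of $V_k$, depends only on $d_k$. It is therefore the trial law given $D_k=d_k$. By Eq. 2, $q_k(\cdot\mid V_k^-,d_k)$ is then the $P^d$-law of $S_k$ given $V_k^-$.

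By A5(a) and A4, $Q_t(V_t)=m(V_t,d)=\mathbb E^d[Y_t\mid\bar S_t]$. By the previous paragraph, Eq. 3 reads $Q_{k-1}(V_{k-1})=\mathbb E^d[Q_k(V_k)\mid V_k^-]$. Conditional expectation preserves integrability and means, so

$$Q_0=\mathbb E^d[Q_1(V_1)]=\dots=\mathbb E^d[Q_t(V_t)]=\mathbb E^d[Y_t]\overset{\rm A1}{=}\mathbb E^d[Y_t(\bar a_t)]\overset{\rm A3}{=}\mu(d).\qquad\square$$

For integrable $S_t$, starting from $Q_t(V_t)=S_t$ gives the source's Theorem 1, which identifies the mean surrogate. That case uses neither A4 nor A5.

### A.2 THE ESTIMATION LAYER

*Proof of Theorem 2.* Integrating over a coupling gives $|\int f\,\mathrm d(P-P')|\le\mathrm{Lip}(f)\,\mathrm{OT}(P,P')$ for bounded Lipschitz $f$. With $f=\hat w_n-\hat w_j$,

$$\int f^2\,\mathrm dP_{0,t}=\int f\,\mathrm d(\hat w_nP_{0,t}-P_{1,t})+\int f\,\mathrm d(P_{1,t}-\hat w_jP_{0,t})\le2K(\varepsilon_n+\varepsilon_j).$$

Thus $\hat w_n$ converges in $L^2(P_{0,t})$ to some $w^\sharp$. The measures $w^\sharp P_{0,t}$ and $P_{1,t}$ give every bounded Lipschitz function the same integral, namely the limit of its integrals against $\hat w_nP_{0,t}$. They are therefore equal. Letting $j\to\infty$ gives

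$$(2\Delta_n)^2=\|\hat w_n-w^\sharp\|_1^2\le\|\hat w_n-w^\sharp\|_2^2\le2K\varepsilon_n.$$

For the conditional laws we repeat the source's argument. Write the two joint laws, in either order, as $\nu\otimes\kappa$ and $\nu'\otimes\kappa'$, where $\nu,\nu'$ are their $b$-marginals. Then

$$\nabla_n=\mathrm{TV}(\nu\otimes\kappa,\nu\otimes\kappa')\le\Delta_n+\mathrm{TV}(\nu',\nu)\le2\Delta_n.$$

Finally, leaving the common mass in place gives $\mathrm{OT}(\kappa_b,\kappa'_b)\le D_S\,\mathrm{TV}(\kappa_b,\kappa'_b)$. Averaging over $b$ proves the last claim. $\square$

### A.3 THE ROLLOUT LAYER

We use the inequality of McDiarmid (1989). If $\Phi$ is a function of $n$ independent variables, and changing any one of them changes $\Phi$ by at most $c$, then $\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\eta)/2}$ with probability at least $1-\eta$.

*Proof of Theorem 3.* Suppose $\|\hat S_j-S_j\|\le E_j$ for all $j<t$, which holds for $t=1$. Since $E_j$ is nondecreasing, $\|\hat V_t^--V_t^-\|\le\sqrt\delta\,E_{t-1}$. The mean value inequality gives

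$$\|\hat S_t-g_t(V_t^-)\|\le\gamma E_{t-1},\qquad\text{hence}\qquad\|\hat S_t-S_t\|\le\gamma E_{t-1}+C_\epsilon=E_t.$$

When $\delta=0$, the first norm is zero. By induction both bounds hold for all $t$. Apply the first to the surrogate losses and the second to the terminal window. On every trajectory,

$$\ell\le\frac{\lambda_S}N\sum_t\ell^s(X_t,A_t)+B.$$

Integrate, use the definition of the IPM, and add the nonnegative terminal part of $\ell^{\mathbf w}$:

$$\mathcal E_{cf}-B\le\int\lambda_S\ell^s\,\mathrm dP_{cf}^\phi\le\mathbb E_0\ell^{\mathbf w}+\Lambda_{\rm bal}\,\mathrm{IPM}_{\mathcal M}\big(P_{cf}^\phi,P_f^{\mathbf w,\phi}\big).$$

It remains to bound $\Phi=\sup_\theta(\mathbb E_0\ell^{\mathbf w}-\hat{\mathcal E}_n)$. Let $\tilde\ell_i^{\mathbf w}$ be the losses on an independent copy of the sample. Jensen's inequality and random swaps between the two samples give

$$\mathbb E\Phi\le\mathbb E\sup_\theta\frac1n\sum_i\sigma_i\big(\tilde\ell_i^{\mathbf w}-\ell_i^{\mathbf w}\big)\le2\mathfrak R_n.$$

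By (R), $0\le\ell^{\mathbf w}\le M$. McDiarmid's inequality with $c=M/n$ completes the proof. $\square$

## B EXAMPLES ON THE ASSUMPTIONS

In Examples 1–3 there are no covariates. The doses have the same law in both studies, are independent of everything else, and have no effect.

**Example 1 (Theorem 1 is strictly stronger).** Take $t=3$ and $\delta=1$. In both studies let $S_1,S_2$ be independent fair signs, let $S_3=S_1$, and let $Y_3$ be any function of $(S_2,S_3)$. The hypotheses of Theorem 1 hold, but A5(c) fails. Every $q_k$ is uniform, so their product charges eight paths while the true law charges four. Both laws make the last window uniform, and the formula is correct.

**Example 2 (The target is the trial's).** Let $t=1$ and let $Y_1=S_1$ be a sign with mean $0$ in the trial and $1/2$ in the observational study. A1–A6 hold and the formula returns $0$, which is neither the observational nor the pooled mean.

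**Example 3 (A5(a) must be read jointly).** As printed, the source's A5 asks for independence from each earlier surrogate separately, given $S_{t-\delta}$ and $D_t$. Take $t=\delta+3$. Let $S_1,S_3,\dots,S_t$ be independent fair signs and let $S_2=\xi S_1$. Here $\xi$ is an independent sign with mean $0$ in the trial and $1/2$ in the observational study. Put $Y_t=S_1S_2=\xi$, and set earlier outcomes to zero. The separate independences and all the other assumptions hold, but the formula returns $1/2$ while $\mu=0$. This also shows that A5(a) cannot be dropped from Theorem 1.

**Example 4 (Versions must be chosen for all doses at once).** Let $A$ be uniform on $[0,1]$ and let $Y(a)=\mathbf 1\{A=a\}$. For each fixed $a$, $Y(a)=0$ almost surely, so $Y(a)$ is independent of $A$. The observed outcome is nevertheless always $1$. Exchangeability with a separate null set for each dose therefore does not identify the mean. See Gill & Robins (2001) for a treatment of versions under continuity hypotheses.
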